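\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{assA}{Assumption (A)}
\newtheorem*{assC}{Assumption (C)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\Large\bf Monotone Mean Field Games with Reflection and Common Noise:\\[3pt]
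Sharp Convergence of Nash Equilibria in Every Convex Domain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $N$-player games whose states are normally reflected in an arbitrary convex domain of $\R^d$, or pushed back to it by penalization, and are subject to an additive common noise. The individual volatility is uncontrolled, Lipschitz and uniformly elliptic, and the Hamiltonian is smooth and Lipschitz in the momentum. The players pay a cost for reflection, and they interact through running and terminal costs that are monotone and $C^{1,1}$ in the measure. We construct the master field of the limiting Mean Field Game and prove that the costs of every closed-loop Nash equilibrium lie within $Cd/N$ of it. The order $d/N$ is optimal. The constant $C$ does not depend on the domain, the penalization parameter, the common noise, the boundary cost or the dimension. No regularity of the boundary is needed, and the result covers cases in which the master equation has no classical solution. For data continuous in the state, we deduce that the large population limit and the penalization limit commute.
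\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as a tractable substitute for stochastic differential games with many symmetric players. To justify the substitution, one has to show that the Nash equilibria of the $N$-player game approach the mean field equilibrium. This \emph{convergence problem} is delicate for closed-loop strategies, because a deviation by one player changes the actions of all the others.

We treat this problem for states confined to a convex open set $D\subset\R^d$. The limiting game is the following one:
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&\text{(1) take a flow of probability measures $(\mu_t)$ adapted to the common noise $B$;}\\
&\text{(2) minimize }\ \E\Big[\int_0^T\big(L(t,X_t,\alpha_t)+F(X_t,\mu_t)\big)\dd t+\int_0^Th(X_t)\cdot\mathrm dK_t+G(X_T,\mu_T)\Big]\\
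&\qquad\text{where }\ \mathrm dX_t+\mathrm dK_t=b(t,X_t,\alpha_t)\dd t+\sigma(t,X_t)\dd W_t+\sigma_0\dd B_t;\\
&\text{(3) require that $\mu_t=\mathrm{Law}(X_t\mid B)$ for an optimal state process.}
\end{aligned}
\right.
\end{equation}
The process $K$ is either the penalization $\mathrm dK_t=n(X_t-\pi_{\bar D}(X_t))\dd t$, where $\pi_{\bar D}$ is the projection on $\bar D$, or the normal reflection at $\partial D$, which we label $n=\infty$. In the $N$-player game each player has a separate noise $W^i$, and $\mu_t$ is replaced by the empirical measure of the states.

Earlier work falls into three groups. The first concerns games without boundary. Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} obtained the rate $1/N$ on the torus from a classical solution of the master equation. Finer limit theorems based on such solutions are given in \cite{DLR,AL}. Mou and Zhang \cite{MZ} proved convergence in $\R^d$ for data that are only Lipschitz in the measure, and Lacker \cite{La} proved qualitative convergence by compactness.

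The second group concerns smooth domains. Ricciardi \cite{R1,R2} extended the classical theory and the rate $1/N$ to conormal reflection in a bounded $C^{2+\alpha}$ domain. These results have no common noise, and they require compatibility conditions on the data at the boundary.

The third group treats reflection probabilistically. It includes the queueing model of Bayraktar, Budhiraja and Cohen \cite{BBC} and the existence theorem of \cite{JLM}. Our starting point is the paper of Laayoun and Missaoui \cite{LM}, who allow an arbitrary convex domain and a cost $\int h\cdot\mathrm dK$, and who obtain reflected equilibria as limit points of penalized ones. In \cite{LM2} they build approximate Nash equilibria, with error $N^{-\min(1/4,1/d)}$ up to a logarithm, assuming that a Lipschitz equilibrium feedback exists. These papers do not address the convergence of Nash equilibria.

The method of \cite{CDLL,R2} is not available in the domains of \cite{LM}. It applies It\^o's formula to a smooth solution of the master equation. In a general convex domain there may be no function in $C^1(\bar D)$ that even satisfies the boundary condition (Remark \ref{rem:noclassical}).

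We solve the convergence problem in every convex domain, for reflected and penalized dynamics at once. We assume that $\sigma$ is Lipschitz and uniformly elliptic, that $\sigma_0$ is constant, that the Hamiltonian is smooth and Lipschitz in the momentum, and that $F,G$ are monotone and $C^{1,1}$ in the measure. The precise hypotheses form Assumption (A). We construct the equilibrium value $U(t,x,m)$, called the master field. We then show that every closed-loop Nash equilibrium started from $\bx=(x^1,\dots,x^N)$ at time $t$ has costs $J^i$ satisfying
\begin{equation}\label{main}
\Big|J^i-U\Big(t,x^i,\frac1N\sum_j\delta_{x^j}\Big)\Big|\le C\,\frac dN .
\end{equation}
The constant is independent of $D$, $n$, $\sigma_0$, $h$ and $d$, and the order $d/N$ cannot be improved. The domain may be unbounded, as an orthant is, or have a dense set of corners. No compatibility condition is imposed. Our coefficients are less general than those of \cite{LM}: the volatility is neither controlled nor degenerate, and the population enters only through $F$ and $G$.

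The proof rests on two observations. First, the common noise cancels in the difference of two solutions, and convexity gives the reflection terms a favourable sign. Hence first-order smoothing estimates hold for each fixed path of $B$, uniformly in $D$ and $n$. Second, a convex combination of equilibria solves the MFG system up to quadratic errors that these estimates can control. One stability lemma therefore gives both the Lipschitz and the second-order regularity of $U$ in the measure. We then replace the players one at a time by their conditional laws, so It\^o's formula on the space of measures is never needed.

Several ingredients are borrowed. The monotonicity computation is that of \cite{LL}, and the comparison of $U$ with the Nash system follows \cite{CDLL}, in a weak formulation as in \cite{PT}. The backward induction in time is used in \cite{CCD,MZ}, and the fixed point for the gradient is close to \cite{BLL}. Deducing the rate $1/N$ from second-order stability of the limit is in the spirit of \cite{MMW}.

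The plan is as follows. Section \ref{sec2} gives the assumptions and the first main result, the existence and regularity of the master field (Theorem \ref{thm1}). Section \ref{sec3} contains its proof. Section \ref{sec4} proves the second main result (Theorem \ref{thm2}), which contains \eqref{main}, its version for $\eps$-Nash equilibria, and propagation of chaos in relative entropy. Section \ref{sec5} shows, for data continuous in the state, that $N$ and $n$ may tend to infinity at any relative speed (Theorem \ref{thm3}).

\section{Assumptions and Existence of the Master Field}\label{sec2}

We write $[\phi]$ for the Lipschitz constant of a function, $\|\phi\|_{\BL}=\|\phi\|_\infty+[\phi]$, and $\la\phi,\rho\ra=\int\phi\dd\rho$. The total variation of a signed or vector measure is $\|\rho\|$. The set $\cP_1(E)$ consists of the probability measures on $E$ with a first moment. For a difference $\rho=m'-m$ of two such measures,
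\[
\|\rho\|_*:=\sup_{[\phi]\le1}\la\phi,\rho\ra=W_1(m,m').
\]

\begin{definition}
A function $\Phi:E\times\cP_1(E)\to\R$ is \emph{$M$-regular} if, for all $m,m'$ and all finite convex combinations $\bar m=\sum_lq_lm^l$,
\begin{align}
\|\Phi(\cdot,m)-\Phi(\cdot,m')\|_{\BL}&\le M\,W_1(m,m'),\label{R1}\\
\Big\|\sum_lq_l\Phi(\cdot,m^l)-\Phi(\cdot,\bar m)\Big\|_{\BL}&\le M\sum_lq_l\,W_1(m^l,\bar m)^2.\label{R2}
\end{align}
It is \emph{monotone} if $\la\Phi(\cdot,m')-\Phi(\cdot,m),m'-m\ra\ge0$ for all $m,m'$.
\end{definition}

Regularity is our precise meaning of ``$C^{1,1}$ in the measure''. By Taylor's formula, it holds when $\nabla_y\frac{\delta\Phi}{\delta m}$, $\nabla_y\nabla_{y'}\frac{\delta^2\Phi}{\delta m^2}$ and their gradients in $x$ are bounded.

\begin{assA}
There is a constant $M\ge1$ such that the following hold.
\begin{description}
\item[(A.1)] The set $D\subset\R^d$ is convex and open, and it contains a ball $B(0,r_0)$, $r_0>0$.
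\item[(A.2)] The $d\times d$ matrix $\sigma(t,x)$ is continuous, and $M$-Lipschitz in $x$ for the Hilbert--Schmidt norm. The operator norms of $\sigma$ and $\sigma^{-1}$ are at most $M$. The constant matrix $\sigma_0$ is arbitrary.
\item[(A.3)] The action set $A$ is compact metric. The functions $b$ and $L$ are Borel, continuous in $a\in A$, and bounded by $M$. The Hamiltonian
\[
H(t,x,p):=\max_{a\in A}\{-b(t,x,a)\cdot p-L(t,x,a)\}
\]
is $C^2$ in $p$. In operator norm, $H_{pp}$ is bounded by $M$ and $M$-Lipschitz in $p$.
\item[(A.4)] The functions $F,G:\R^d\times\cP_1(\R^d)\to\R$ are $M$-Lipschitz in $x$, $M$-regular and monotone.
\item[(A.5)] The field $h\in C^2(\R^d;\R^d)$ is constant outside a ball.
\end{description}
\end{assA}

The letter $C$ denotes constants that depend \emph{only on $M$ and $T$}. Constants $C'$ may depend on all the data, and constants $C_N$ may also depend on $N$. None of them depends on $n$.

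The loss incurred by playing $a$ when the momentum is $p$ is
\begin{equation}\label{gap}
\cG(t,x,a,p):=L(t,x,a)+b(t,x,a)\cdot p+H(t,x,p)\ \ge\ \frac1{2M}\,|b(t,x,a)+H_p(t,x,p)|^2 .
\end{equation}
To see the inequality, optimize over $p'$ in $-b\cdot p'-L\le H(p')\le H(p)+H_p(p)\cdot(p'-p)+\frac M2|p'-p|^2$. Here and below we often omit $(t,x)$. Fix a Borel maximizer $\hat a(t,x,p)$ in the definition of $H$. By \eqref{gap}, $b(\hat a(p))=-H_p(p)$. Thus $|H_p|\le M$ and
\begin{equation}\label{breg}
\frac1{2M}|H_p(p')-H_p(p)|^2\le \cG(\hat a(p),p')=H(p')-H(p)-H_p(p)\cdot(p'-p)\le\frac M2|p'-p|^2 .
\end{equation}

\begin{remark}
An example is $b=a$ and $L=-\sqrt{1-|a|^2}$ on the unit ball, with $F$ and $G$ of the form $f(x)+\int k(x,y)\,m(\mathrm dy)$. Here $f$ is Lipschitz and $k$ is a positive semidefinite kernel with bounded $\nabla_xk$, $\nabla_yk$ and $\nabla_x\nabla_yk$. Quadratic costs are treated in Remark \ref{rem:quad}. Relaxed controls are included, since replacing $A$ by $\cP(A)$ does not change $H$.
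\end{remark}

\subsection{Penalized and Reflected Dynamics}

Fix $n\in[1,\infty]$. If $n<\infty$, put $E=O=\R^d$ and $\mathrm dK=n(X-\pi_{\bar D}(X))\dd t$. If $n=\infty$, put $E=\bar D$ and $O=D$. In that case $X$ stays in $\bar D$, the process $K$ is continuous and of finite variation, and $\mathrm dK=\eta\dd|K|$, where $\mathrm d|K|$-a.e.\ $X\in\partial D$ and $\eta$ is an outward unit normal at $X$. For two such pairs with the same $n$, convexity gives
\begin{equation}\label{mono}
(X-X')\cdot(\mathrm dK-\mathrm dK')\ge0,\qquad X\cdot\mathrm dK\ge r_0\dd|K| .
\end{equation}

A \emph{process with drift $\gamma$} on $[t,T]$ is a solution of
\begin{equation}\label{sde}
\mathrm dX_s+\mathrm dK_s=\gamma_s\dd s+\sigma(s,X_s)\dd W_s+\sigma_0\dd B_s
\end{equation}
on a filtered space where $(W,B)$ is a Brownian motion. We require that $\gamma$ is progressive, that $|\gamma|\le M$, and that $X_t$ is integrable and independent of $B$. By \eqref{mono}, the $L^q$ norm of $\sup_s|X_s|$ given $X_t=x$ is at most $C'(1+|x|)$, for each fixed $q<\infty$.

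The Skorokhod problem in $\bar D$ has a unique solution for every continuous input, and the solution depends continuously on the input \cite{Ta,Ce}. The term $\sigma_0B$ cancels in the difference of two solutions. Picard iteration and \eqref{mono} therefore give a unique strong solution of \eqref{sde} with $\gamma=0$, even when $B$ is replaced by an arbitrary continuous path $\beta$. We denote its transition kernel by $P_{t,s}$. It is Borel in $(t,s,x,\beta)$ and depends only on the increments of $\beta$ on $[t,s]$. Drifts are added by Girsanov's theorem.

Since $W$ remains a Brownian motion when the whole path of $B$ is added to the filtration, conditioning on $B$ amounts to freezing $\beta$. We write $\E^\beta$ for expectation with $\beta$ frozen. We write $\E_s$ for integration, against Wiener measure, of the increments of $\beta$ after time $s$.

The gradient of a function in $C^1(O)$ is extended by $0$ on $E\setminus O$, and we set
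\[
\theta(t,x,p):=-H_p(t,x,p)\,\mathbf 1_O(x).
\]
These conventions do not affect the game, by Lemma \ref{lem:bdry}(i). They make our identities valid for every path $\beta$.

\subsection{The MFG System and the Master Field}

A \emph{controlled process} is a process with drift $b(s,X_s,\alpha_s)$, where $\alpha$ is progressive with values in $A$. Its cost against a flow $\mu$, as in \eqref{MFG}, is denoted by $J(\mu,\alpha)$. An \emph{MFG solution} with initial law $\lambda$ is a flow $\mu$, given by an adapted functional of $B$, for which some controlled process minimizes $J(\mu,\cdot)$ among those with $X_0\sim\lambda$ and satisfies $\mu_s=\mathrm{Law}(X_s\mid B)$.

We say that a flow of measures $(\rho_s)_{s\ge t}$ \emph{has flux} $(j_s)$, a flow of vector measures, if
\begin{equation}\label{flux}
\la\phi,\rho_s\ra=\la P_{t,s}\phi,\rho_t\ra+\int_t^s\la\nabla P_{r,s}\phi,j_r\ra\dd r
\end{equation}
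for all $s$ and all $\phi$ that are bounded Borel or Lipschitz. The gradient exists by Lemma \ref{lem:kernel}. Let
\[
w(t,x):=\E\int_t^Th(X_r)\cdot\mathrm dK_r
\]
for the driftless process started from $(t,x)$. The MFG system for a pair $(u_s,\mu_s)_{s\in[t,T]}$ adapted to $\beta$ is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\mu\ \text{ has flux }\ \theta(s,\cdot,\nabla u_s)\,\mu_s,\\
&u_s=w(s,\cdot)+\E_s\Big[P_{s,T}\,G(\cdot,\mu_T)+\int_s^TP_{s,r}\big(F(\cdot,\mu_r)-H(r,\cdot,\nabla u_r)\big)\dd r\Big].
\end{aligned}
\right.
\end{equation}
This is the mild form of the stochastic Fokker--Planck and Hamilton--Jacobi--Bellman equations. For $n=\infty$ it encodes the Neumann condition $\nabla u\cdot\eta=h\cdot\eta$.

\begin{definition}
A \emph{master field} is a Borel function $U:[0,T]\times E\times\cP_1(E)\to\R$ such that:
\begin{description}
\item[i)] $U$ is uniformly Lipschitz in $x$, satisfies \eqref{R1} with some constant independent of $t$, and $U(t,\cdot,m)\in C^1(O)$ for $t<T$;
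\item[ii)] for each $(t,m)$ there is an adapted flow $\mu=\mu^{t,m}$ in $\cP_1(E)$, with $\mu_t=m$, such that the pair $(U(s,\cdot,\mu_s),\mu_s)$ solves \eqref{sys} for every $\beta$.
\end{description}
\end{definition}

Our first main result is proved in Section \ref{sec3}.

\begin{theorem}\label{thm1}
Let Assumption (A) hold. For every $n\in[1,\infty]$ there is a unique master field $U$, and it has the following properties.
\begin{description}
\item[1)] For every $t$, the function $U(t,\cdot,\cdot)$ is $C$-regular and $C'$-Lipschitz in $x$.
\item[2)] The minimal cost from $(t,x)$ against $\mu^{t,m}$ is $U(t,x,m)$. It is attained by the feedback $\hat a(s,X_s,\nabla U(s,X_s,\mu^{t,m}_s))$.
\item[3)] For every $\lambda\in\cP_1(E)$, the flow $\mu^{0,\lambda}$ is the unique MFG solution with initial law $\lambda$.
\end{description}
\end{theorem}

\begin{remark}\label{rem:noclassical}
Classical solutions need not exist. Let $D\subset\R^2$ be bounded and convex, with a dense set of corners, and let $h(x)=(-x_2,x_1)$ on $\bar D$. Suppose that $u\in C^1(\bar D)$ satisfies $\nabla u\cdot\eta=h\cdot\eta$ a.e.\ on $\partial D$. At a corner the two one-sided limits of $\eta$ are linearly independent, so $\nabla u=h$ there. By density, $\nabla u=h$ on all of $\partial D$. This is impossible, since $\oint\nabla u\cdot\mathrm dx=0$ and $\oint h\cdot\mathrm dx=2|D|$.
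\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

\paragraph*{Strategy of the Proof.}
Subsection \ref{ss:lin} collects linear estimates that are uniform in $D$ and $n$. Subsection \ref{ss:stab} combines them with monotonicity into a stability lemma. Subsection \ref{ss:constr} applies that lemma twice: to two solutions, which gives global existence, and to an average of solutions, which gives \eqref{R2}.

We use the singular Gronwall lemma in the following form, and also with time reversed. If $y\ge0$ is bounded, $a\ge0$, and $y(s)\le a(s)+C\int_t^s(s-r)^{-1/2}y(r)\dd r$, then iteration gives $y(s)\le a(s)+C\int_t^s(s-r)^{-1/2}a(r)\dd r$ with a new constant.

\subsection{Linear Estimates}\label{ss:lin}

The first lemma is standard. Its constants never enter those denoted by $C$.

\begin{lemma}\label{lem:int}
Let $Y$ be a Markov process that solves $\mathrm dY=c(r,Y)\dd r+\Sigma(r,Y)\dd\mathbf W$ inside a relatively open set $\mathcal O\subset[0,T)\times\R^k$. Assume that $c$ is locally bounded, $\Sigma$ is continuous and $\Sigma\Sigma^\top>0$. Let $v$ be continuous and $f$ be locally bounded and Borel on $\mathcal O$. Suppose that, from every starting point, $v(r,Y_r)+\int f(r,Y_r)\dd r$ is a local martingale until the exit from $\mathcal O$.

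Then $v$ and $\nabla v$ are locally H\"older continuous, with bounds that depend only on the coefficients and on local bounds for $v$ and $f$. Moreover, $\mathrm dv(r,Y_r)=-f\dd r+\nabla v\cdot\Sigma\dd\mathbf W$ while $(r,Y_r)\in\mathcal O$.
\end{lemma}

\begin{proof}
In a small cylinder, solve the backward Cauchy--Dirichlet problem with source $f$ and boundary values $v$. The solution is continuous up to the boundary and lies in $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$ \cite[Chapter VII]{Li}. By the It\^o--Krylov formula \cite[Section 2.10]{Kr} and optional stopping, it equals $v$. The conclusions follow from the interior $W^{1,2}_q$ estimate, Sobolev embedding and the same formula.
\end{proof}

In our applications $v$ is Lipschitz in space. Its continuity in time then follows from the martingale property and the continuity of the paths.

\begin{lemma}\label{lem:kernel}
The following hold for every continuous path $\beta$ and all $t<s$.
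\begin{description}
\item[(i)] If $\phi$ is Lipschitz or bounded Borel, then $P_{t,s}\phi\in C^1(O)$ and, respectively,
\begin{equation}\label{smooth}
[P_{t,s}\phi]\le C[\phi],\qquad [P_{t,s}\phi]\le C(s-t)^{-1/2}\|\phi\|_\infty .
\end{equation}
\item[(ii)] Let $X$ have drift $\gamma$, with $\gamma_r\mathbf 1_{\{X_r\notin O\}}=0$ a.e. Then its marginal laws have flux $\E^\beta[\gamma_r\delta_{X_r}]$.
\item[(iii)] Let $X$ have drift $\gamma$ and $X_t=x$. Let $\bar x$ be the deterministic solution from $x$ obtained by setting $\gamma=0$ and $\sigma=0$. Then $\E^\beta|X_s-\bar x_s|^2\le Cd\,(s-t)$.
\end{description}
\end{lemma}

\begin{proof}
Let $X,Y$ be driftless and start from $x,y$. It\^o's formula for $|X-Y|^2$ and \eqref{mono} give $\E^\beta|X_s-Y_s|^2\le e^{M^2T}|x-y|^2$. This proves the first bound in \eqref{smooth}. The same computation for $|X-\bar x|^2$ proves (iii), since $\mathrm{Tr}\,\sigma\sigma^\top\le dM^2$.

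For the second bound we use coupling by change of measure, as in \cite{Wa}. Take $s'>s$ and give $Y$ the drift $(X_r-Y_r)/(s'-r)$ on $[t,s]$. Now
\[
\E^\beta|X_r-Y_r|^2\le e^{M^2T}|x-y|^2\,\frac{(s'-r)^2}{(s'-t)^2}.
\]
By Girsanov's theorem, after localization, the relative entropy of the law of $Y_s$ with respect to $P_{t,s}(y,\cdot)$ is at most
\[
\frac{M^2}2\,\E^\beta\int_t^s\frac{|X_r-Y_r|^2}{(s'-r)^2}\dd r\le C\,\frac{|x-y|^2}{s-t}.
\]
As $s'\downarrow s$, we have $Y_s\to X_s$ in $L^2$. Pinsker's inequality and lower semicontinuity give $\|P_{t,s}(x,\cdot)-P_{t,s}(y,\cdot)\|\le C|x-y|(s-t)^{-1/2}$, as required.

Put $v(r,x)=P_{r,s}\phi(x)$. While $X\in O$, the process $X-\sigma_0\beta$ solves an ordinary nondegenerate SDE with continuous coefficients. Apply Lemma \ref{lem:int} to $v(r,y+\sigma_0\beta_r)$ for $r<s$. It shows that $v(r,\cdot)\in C^1(O)$. For the driftless process, the martingale representation theorem then gives
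\begin{equation}\label{rep}
\phi(X_s)=v(t,X_t)+\int_t^sZ_r\cdot\sigma(r,X_r)\dd W_r,\qquad Z_r=\nabla v(r,X_r)\ \text{ on }\{X_r\in O\}.
\end{equation}
Under the measure that adds the drift $\gamma$, the integral acquires the drift $\gamma_r\cdot Z_r=\gamma_r\cdot\nabla v(r,X_r)$. Taking expectations proves (ii).
\end{proof}

\begin{lemma}\label{lem:bdry}
Let $B$ be a Brownian motion.
\begin{description}
\item[(i)] Every process with drift $\gamma$ satisfies $X_r\in O$ for a.e.\ $r$, almost surely.
\item[(ii)] Let $X,X'$ be driftless, with the same noises and with deterministic starting points. Their values of $n$ may differ. Then
\[
\E\Big|\int_t^Th(X)\cdot\mathrm dK-\int_t^Th(X')\cdot\mathrm dK'\Big|\le C'\delta,\qquad\delta:=\big(\E\sup_r|X_r-X'_r|^2\big)^{1/2}.
\]
\item[(iii)] We have $[w(t,\cdot)]\le C'$ and $w(t,\cdot)\in C^1(O)$. For every process with drift $\gamma$,
\begin{equation}\label{dynkin}
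\E\Big[w(s,X_s)+\int_t^sh(X_r)\cdot\mathrm dK_r\Big]=\E\Big[w(t,X_t)+\int_t^s\gamma_r\cdot\nabla w(r,X_r)\dd r\Big].
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
(i) Let $n=\infty$. For a.e.\ $r$, the path $K$ is almost surely differentiable at $r$. Fix such an $r$, and choose an outward normal $\eta$ at $X_r$ measurably on $\{X_r\in\partial D\}$. On this event $\tau^{-1/2}\eta\cdot(X_{r+\tau}-X_r)\le0$ by convexity. Up to a term that tends to $0$ in probability as $\tau\downarrow0$, this variable is conditionally a centred Gaussian with variance at least $M^{-2}$. Hence the event is negligible.

(ii) Write $h=h_0+h_1$, with $h_0$ constant and $h_1$ supported in $B(0,R)$. Put $\ell=\int_t^T\mathbf 1_{\{|X|\le R+1\}}\dd|K|$ and define $\ell'$ likewise. Apply It\^o's formula to $|x|^2/(1+|x|^2)$, which is bounded with bounded derivatives, and use \eqref{mono}. This bounds every moment of $\ell$ and $\ell'$, uniformly in $n$ and in the starting point.

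By \eqref{sde}, $\Delta:=K-K'$ satisfies $\E\sup|\Delta|^2\le C\delta^2$, which settles the term $h_0$. For $h_1$, consider first the event $\{\sup|X-X'|>1\}$. It has probability at most $\delta^2$, and on it we bound the two integrals by $\|h_1\|_\infty(\ell+\ell')$. On its complement, write their difference as
\[
\int_t^T\big(h_1(X)-h_1(X')\big)\cdot\mathrm dK+h_1(X'_T)\cdot\Delta_T-\int_t^T\Delta\cdot\mathrm dh_1(X').
\]
The first term is at most $[h]\,\ell\sup|X-X'|$. The semimartingale $h_1(X')$ has bounded quadratic variation, and the variation of its drift is at most $C'(1+\ell')$. The Cauchy--Schwarz inequality gives (ii).

(iii) For equal values of $n$, \eqref{mono} and the Burkholder--Davis--Gundy inequality give $\delta\le C|x-x'|$. So $w$ is Lipschitz in $x$. For the driftless process, $w(r,X_r)+\int_t^rh\cdot\mathrm dK$ is a martingale. By Lemma \ref{lem:int} and (i), its differential is $\nabla w\cdot(\sigma\dd W+\sigma_0\dd B)$. Girsanov's theorem gives \eqref{dynkin}.
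\end{proof}

\begin{lemma}\label{lem:fwd}
Fix $\beta$. Let $\rho$ be a difference of two flows in $\cP_1(E)$, with a flux $j$ such that $\|j_r\|\le M\|\rho_r\|+e_r$, where $e\ge0$. Then
\[
\|\rho_s\|_*+\int_t^s\|\rho_r\|\dd r\le C\Big(\|\rho_t\|_*+\int_t^se_r\dd r\Big),\qquad
\|\rho_s\|\le C\,\frac{\|\rho_t\|_*}{\sqrt{s-t}}+C\sup_re_r .
\]
\end{lemma}

\begin{proof}
By \eqref{flux} and \eqref{smooth},
\[
\|\rho_s\|\le C\,\frac{\|\rho_t\|_*}{\sqrt{s-t}}+C\int_t^s\frac{\|\rho_r\|+e_r}{\sqrt{s-r}}\dd r,\qquad
\|\rho_s\|_*\le C\|\rho_t\|_*+C\int_t^s(\|\rho_r\|+e_r)\dd r .
\]
The singular Gronwall lemma removes $\|\rho_r\|$ from the first right-hand side. Integrate the result in $s$ and insert it into the second inequality.
\end{proof}

We also need a duality formula. Let $\rho$ have flux $j$, with both adapted, and let $z_r=\E_r[P_{r,s}g+\int_r^sP_{r,r'}f_{r'}\dd r']$. Then
\begin{equation}\label{dual}
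\E\Big[\la g,\rho_s\ra+\int_t^s\la f_r,\rho_r\ra\dd r\Big]=\E\Big[\la z_t,\rho_t\ra+\int_t^s\la\nabla z_r,j_r\ra\dd r\Big].
\end{equation}
To prove it, apply \eqref{flux} for fixed $\beta$ to $g$ and to each $f_r$, exchange the time integrals, and use that $j_r$ is adapted. In our uses, $g$ is uniformly Lipschitz, $f_r$ is the sum of a uniformly Lipschitz and a uniformly bounded function, and $\|j_r\|$ has a deterministic integrable bound. Thus \eqref{smooth} justifies the exchanges.

\subsection{Stability of the MFG System}\label{ss:stab}

\begin{lemma}\label{lem:stab}
Let $(u,\mu)$ solve \eqref{sys} on $[t,T]$. Let $(u',\mu')$ solve it after $g$ is added to $G(\cdot,\mu'_T)$, $f_r$ is added to $F(\cdot,\mu'_r)$, and $c_r$ is added to the flux. Assume that all these objects are adapted to the increments of $\beta$ after $t$, that $\mu,\mu'$ are flows in $\cP_1(E)$, and that $\nabla u,\nabla u'$ are bounded. Suppose that, for a constant $\kappa$ and all $\beta,r$,
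\[
W_1(\mu_t,\mu'_t)\le\kappa,\qquad\|g\|_{\BL}\le\kappa,\qquad\|f_r\|_\infty\le\kappa,\qquad\|c_r\|\le\kappa\,(r-t)^{-1/2}.
\]
Then $\|u'_t-u_t\|_{\BL}\le C\kappa$.
\end{lemma}

\begin{proof}
Put $z=u'-u$, $\rho=\mu'-\mu$, $\theta_r=\theta(r,\cdot,\nabla u_r)$ and $\theta'_r=\theta(r,\cdot,\nabla u'_r)$. Let $\delta F_r$, $\delta G$ and $\delta H_r$ be the differences between the primed and unprimed values of $F$, $G$ and $H$. Set
\[
I=\E\int_t^T\la|\theta'_r-\theta_r|^2,\mu_r\ra\dd r,\qquad
\mathcal R=\sup_s\E\|\rho_s\|_*+\E\int_t^T\|\rho_r\|\dd r,\qquad
\mathcal Z=\sup_s\E\|z_s\|_{\BL}.
\]
The flux of $\rho$ is $\theta'\rho+(\theta'-\theta)\mu+c$. Lemma \ref{lem:fwd} therefore gives $\mathcal R\le C(\kappa+\sqrt I)$. Next,
\[
z_s=\E_s\Big[P_{s,T}(\delta G+g)+\int_s^TP_{s,r}(\delta F_r-\delta H_r+f_r)\dd r\Big],
\]
and $\|\delta H_r\|_\infty\le M\|\nabla z_r\|_\infty$. In particular $\mathcal Z<\infty$. By \eqref{smooth} and \eqref{R1},
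\[
\E\|z_s\|_{\BL}\le C(\kappa+\mathcal R)+C\int_s^T(r-s)^{-1/2}\,\E\|z_r\|_{\BL}\dd r .
\]
Hence
\begin{equation}\label{RZ}
\mathcal R+\mathcal Z\le C(\kappa+\sqrt I).
\end{equation}
Formula \eqref{dual} can be rearranged as
\begin{align*}
&\E\int_t^T\Big(\la\delta H_r+\theta_r\cdot\nabla z_r,\mu_r\ra-\la\delta H_r+\theta'_r\cdot\nabla z_r,\mu'_r\ra+\la\delta F_r,\rho_r\ra\Big)\dd r+\E\la\delta G,\rho_T\ra\\
&\qquad=\la z_t,\rho_t\ra-\E\la g,\rho_T\ra+\E\int_t^T\big(\la\nabla z_r,c_r\ra-\la f_r,\rho_r\ra\big)\dd r .
\end{align*}
By \eqref{breg}, we have $\delta H+\theta\cdot\nabla z\ge|\theta'-\theta|^2/(2M)$ and $\delta H+\theta'\cdot\nabla z\le0$ on $O$. Outside $O$ all these quantities vanish. The terms containing $\delta F$ and $\delta G$ are nonnegative by monotonicity. The right-hand side is at most $C\kappa(\mathcal R+\mathcal Z)$. Thus $I\le C\kappa(\kappa+\sqrt I)$, so $I\le C\kappa^2$. Since $z_t$ is deterministic, \eqref{RZ} completes the proof.
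\end{proof}

\subsection{Construction, Regularity and Optimality}\label{ss:constr}

\noindent\textbf{Step 1: Existence and uniqueness.}
Let $V(s,x,m)$ be a bounded Borel vector field that is $\Lambda_1$-Lipschitz in $m$. To a flow $\nu$, associate the laws, for frozen $\beta$, of the process that starts from $(t,m)$ and has drift $\theta(s,X_s,V(s,X_s,\nu_s))$. By Lemmas \ref{lem:kernel}(ii) and \ref{lem:fwd}, the images of $\nu$ and $\nu'$ at time $s$ are within $C\Lambda_1\int_t^sW_1(\nu_r,\nu'_r)\dd r$ of each other.

Picard iteration thus gives a flow $\mu$ from $(t,m)$ with flux $\theta(s,\cdot,V(s,\cdot,\mu_s))\mu_s$. It is Borel in all its arguments and adapted to the increments of $\beta$ after $t$. If $\mu'$ corresponds to $(V',m')$ and $\kappa=\sup|V-V'|$, then Lemma \ref{lem:fwd} gives
\begin{equation}\label{flowstab}
W_1(\mu_s,\mu'_s)\le Ce^{C\Lambda_1(s-t)}\big(W_1(m,m')+(s-t)\kappa\big).
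\end{equation}
In particular the flow is unique. Restarting it from $(s,\mu_s)$ therefore reproduces it.

Suppose that a master field is known on $[\tau,T]$, which is true for $\tau=T$. Suppose also that $U(\tau)$ satisfies \eqref{R1} with a constant $\Lambda\ge M$. For $V$ as above, defined for $t\in[\tau-\delta,\tau)$, put
\[
\mathcal TV(t,\cdot,m)=w(t)+\E\Big[P_{t,\tau}\big(U(\tau,\cdot,\mu_\tau)-w(\tau)\big)+\int_t^\tau P_{t,r}\big(F(\cdot,\mu_r)-H(r,\cdot,V(r,\cdot,\mu_r))\big)\dd r\Big].
\]
By Lemma \ref{lem:kernel}(i) and dominated convergence, this function is in $C^1(O)$ and is uniformly Lipschitz in $x$. If $\Lambda_1\delta\le1$, then \eqref{smooth} and \eqref{flowstab} give a constant $C_0=C_0(M,T)$ such that
\[
\|\mathcal TV(t,\cdot,m)-\mathcal TV'(t,\cdot,m')\|_{\BL}\le C_0(\Lambda+\Lambda_1\sqrt\delta)\big(W_1(m,m')+\delta\kappa\big)+C_0\sqrt\delta\,\kappa .
\]
Take $\Lambda_1=2C_0\Lambda$, and then $\delta$ so small that $\Lambda_1\delta+C_0\sqrt\delta\le1/2$. The map $V\mapsto\nabla\mathcal TV$ then preserves our class of fields and is a contraction for the supremum norm.

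For its fixed point $V$, set $U=\mathcal TV$. By the restart property and the tower property, $U$ is a master field on $[\tau-\delta,T]$. Conversely, the gradient of any master field is a fixed point of this map. Taking $\Lambda$ large enough to accommodate two given master fields proves uniqueness.

On any interval $[\tau,T]$ where $U$ exists, Lemma \ref{lem:stab} with $f$, $g$ and $c$ equal to zero shows that $U(t)$ satisfies \eqref{R1} with a constant $C$. So the same $\Lambda$ and $\delta$ serve at every stage, and we reach $t=0$ in finitely many stages. Finally, $y(t)=\sup_m[U(t,\cdot,m)]$ is bounded and satisfies $y(t)\le C'+C\int_t^T(r-t)^{-1/2}y(r)\dd r$. Hence $y\le C'$.

\medskip
\noindent\textbf{Step 2: Second-order regularity.}
Let $\bar m=\sum_lq_lm^l$, $\eps_l=W_1(m^l,\bar m)$ and $\kappa=\sum_lq_l\eps_l^2$. Let $(u^l,\mu^l)$ and $(u,\mu)$ be the solutions of \eqref{sys} from $(t,m^l)$ and $(t,\bar m)$. By Step 1, \eqref{flowstab} and Lemma \ref{lem:fwd}, for every $\beta$,
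\begin{equation}\label{first}
W_1(\mu^l_s,\mu_s)+\|u^l_s-u_s\|_{\BL}+\sqrt{s-t}\,\|\mu^l_s-\mu_s\|\le C\eps_l .
\end{equation}
Put $u'=\sum_lq_lu^l$ and $\mu'=\sum_lq_l\mu^l$. By the triangle inequality, \eqref{first} holds with $(u',\mu')$ in place of $(u,\mu)$ and $\eps_l+\sqrt\kappa$ in place of $\eps_l$. Write $\theta^l=\theta(\nabla u^l)$ and $\theta'=\theta(\nabla u')$. Averaging \eqref{sys} shows that $(u',\mu')$ solves it with the errors
\begin{align*}
g&=\sum_lq_lG(\cdot,\mu^l_T)-G(\cdot,\mu'_T),\\
f&=\sum_lq_lF(\cdot,\mu^l)-F(\cdot,\mu')-\sum_lq_lH(\nabla u^l)+H(\nabla u'),\\
c&=\sum_lq_l(\theta^l-\theta')(\mu^l-\mu')+\Big(\sum_lq_l\theta^l-\theta'\Big)\mu'.
\end{align*}
Use \eqref{R2} for $F$ and $G$. Expand $H$ and $H_p$ around $\nabla u'$, where the first-order terms cancel on averaging. This gives
\[
\|g\|_{\BL}+\|f_s\|_\infty+\sqrt{s-t}\,\|c_s\|\le C\sum_lq_l(\eps_l+\sqrt\kappa)^2\le C\kappa .
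\]
Since $\mu'_t=\mu_t$, Lemma \ref{lem:stab} yields $\|u'_t-u_t\|_{\BL}\le C\kappa$. This is \eqref{R2} for $U(t)$, and 1) is proved.

\medskip
\noindent\textbf{Step 3: Optimality and uniqueness of the MFG solution.}
Let $(u,\mu)$ be the solution from $(t,m)$, and let $X$ be any controlled process on $[t,T]$. By Lemmas \ref{lem:bdry}(i) and \ref{lem:kernel}(ii), its conditional laws given $B$ have flux $\E[b(r,X_r,\alpha_r)\delta_{X_r}\mid B]$. The laws and the flux are adapted, since the future increments of $B$ are independent of the past. Apply \eqref{dual} to $z=u-w$ on $[t,s]$ and add \eqref{dynkin}. We obtain
\begin{equation}\label{verif}
\begin{aligned}
\E\Big[u_s(X_s)&+\int_t^s\big(L(r,X_r,\alpha_r)+F(X_r,\mu_r)\big)\dd r+\int_t^sh(X_r)\cdot\mathrm dK_r\Big]\\
&=\E\,u_t(X_t)+\E\int_t^s\cG\big(r,X_r,\alpha_r,\nabla u_r(X_r)\big)\dd r .
\end{aligned}
\end{equation}
Take $s=T$. As $\cG\ge0$, with equality for $\hat a$, this proves 2). It also shows that $\mu=\mu^{0,\lambda}$ is an MFG solution. Call its optimal control $\alpha$.

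Let $\mu'$ be another MFG solution, with optimal pair $(\alpha',X')$. Using \eqref{verif}, the optimality of $\alpha'$, and monotonicity, in this order,
\[
\E\int_0^T\cG(\alpha'_r,\nabla u_r(X'_r))\dd r=J(\mu,\alpha')-J(\mu,\alpha)\le J(\mu,\alpha')-J(\mu,\alpha)+J(\mu',\alpha)-J(\mu',\alpha')\le0 .
\]
By \eqref{gap}, $X'$ has drift $\theta(r,X'_r,\nabla u_r(X'_r))$. Lemma \ref{lem:fwd} gives $\mu'=\mu$, which proves 3). \qed

\begin{remark}\label{rem:quad}
Outside Step 2, the paper uses only the Lipschitz continuity of $H_p$. Step 2 uses $H_{pp}$ only on the ball $|p|\le\sup[U(t,\cdot,m)]$. Take $b=a$, $L=|a|^2/2$, $h=0$, and let $A$ be the ball of radius $\varrho$. Then $H_p$ is $1$-Lipschitz, and it is linear on $|p|\le\varrho$. Running one control from two starting points in 2) bounds $[U(t,\cdot,m)]$ independently of $\varrho$. All our results therefore hold for this cost when $\varrho$ is large enough.
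\end{remark}

\section{Convergence of Closed-Loop Nash Equilibria}\label{sec4}

Fix $n\in[1,\infty]$, $N\ge1$ and $(t,\bx)\in[0,T]\times E^N$, and write $m_\bx=\frac1N\sum_j\delta_{x^j}$. Under $\P$, let $W^1,\dots,W^N,B$ be independent Brownian motions started at time $t$, with augmented filtration $(\mathcal F_s)$. Let $(X^j,K^j)$ be the driftless process from $x^j$ driven by $(W^j,B)$, and let $\bX=(X^1,\dots,X^N)$.

A \emph{strategy} is a progressive process with values in $A$. Since $\sigma$ is invertible, the filtration is also generated by $(\bX,B)$. A strategy may thus depend on the whole past of all the states and of the common noise. For a profile $\alpha=(\alpha^1,\dots,\alpha^N)$, let $\P^\alpha$ be the Girsanov transform, acting on the $W^j$, that gives $X^j$ the drift $b^j_s=b(s,X^j_s,\alpha^j_s)$. Put
\[
\xi^i_s=\int_t^sF(X^i_r,m_{\bX_r})\dd r+\int_t^sh(X^i_r)\cdot\mathrm dK^i_r,\qquad
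J^i(\alpha)=\E^\alpha\Big[\int_t^TL(r,X^i_r,\alpha^i_r)\dd r+\xi^i_T+G(X^i_T,m_{\bX_T})\Big].
\]
A profile is an \emph{$\eps$-Nash equilibrium} if no player $i$ can lower $J^i$ by more than $\eps$ by changing $\alpha^i$ alone.

Let $\mu=\mu^{t,m_\bx}$. Let $\bar\P$ be the measure associated with the mean field strategies
\[
\bar\alpha^j_s=\hat a(s,X^j_s,\bar p^j_s),\qquad\bar p^j_s=\nabla U(s,X^j_s,\mu_s).
\]
Under $\bar\P$ the players are independent given $B$. Their conditional laws $\nu^j_s$ have average $\mu_s$, by Lemma \ref{lem:fwd}. We also put $p^j_s=\nabla U(s,X^j_s,m_{\bX_s})$.

\begin{theorem}\label{thm2}
Let Assumption (A) hold. There is a constant $C$, depending only on $M$ and $T$, such that the following hold for all $n\in[1,\infty]$, $N$ and $(t,\bx)$.
\begin{description}
\item[1)] There is a Nash equilibrium in Markovian feedback form.
\item[2)] For every $\eps$-Nash equilibrium $\alpha$, with $0\le\eps\le1$, and every $i$,
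\begin{gather}
|J^i(\alpha)-U(t,x^i,m_\bx)|\le C\Big(\frac dN+\sqrt\eps\Big),\label{val}\\
\E^\alpha\int_t^T|b^i_s+H_p(s,X^i_s,p^i_s)|^2\dd s\le C\Big(\frac{d^2}{N^2}+\eps\Big).\label{drift}
\end{gather}
\item[3)] For every such $\alpha$, the relative entropy satisfies $\mathrm{Ent}(\P^\alpha\,|\,\bar\P)\le C(d+N\eps)$. Moreover, $\E^\alpha\la\phi,m_{\bX_s}-\mu_s\ra^2\le C(d/N+\eps)$ for all $s\in[t,T]$ and all $\phi$ with $[\phi]\le1$.
\item[4)] The profile $\hat a(s,X^j_s,p^j_s)$, $1\le j\le N$, is a $Cd^2/N^2$-Nash equilibrium.
\end{description}
\end{theorem}

\begin{remark}
The order $d/N$ in \eqref{val} is optimal. Let $d\ge2$, $D=\R^{d-1}\times(-1,\infty)$, $T=1$ and $\sigma=I$, and let $b,L,F,h,\sigma_0$ vanish. Take $G(x,m)=(1+|\int y'\,m(\mathrm dy)|^2)^{1/2}$, where $y'$ denotes the first $d-1$ coordinates of $y$. Assumption (A) holds with $M=1$. At $t=0$ and $\bx=0$ we have $U=1$ and $J^i=\E(1+|g|^2/N)^{1/2}$, where $g$ is a standard Gaussian vector in $\R^{d-1}$. For $N\ge d$ the difference is at least $cd/N$, with $c>0$ universal.
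\end{remark}

The proof uses three lemmas. For a bounded Borel function $\varphi$ on $[0,T]\times E^N$, define
\[
S^i\varphi(t,\bx):=\E\Big[\xi^i_T+G(X^i_T,m_{\bX_T})+\int_t^T\varphi(r,\bX_r)\dd r\Big].
\]
The Nash system in mild form is $v^i=S^i\cN^i[v]$ for $1\le i\le N$, where
\[
\cN^i[v]:=-H(r,x^i,\nabla_iv^i)+\sum_{j\ne i}\theta(r,x^j,\nabla_jv^j)\cdot\nabla_jv^i .
\]
Values outside $O^N$ play no role, by Lemma \ref{lem:bdry}(i).

\begin{lemma}\label{lem:S}
\begin{description}
\item[(i)] We have $[S^i0(t,\cdot)]\le C_N$ and $[S^i\varphi(t,\cdot)-S^i0(t,\cdot)]\le C_N\int_t^T(r-t)^{-1/2}\|\varphi(r,\cdot)\|_\infty\dd r$. The function $v=S^i\varphi$ has a continuous gradient on $[0,T)\times O^N$, and
\begin{equation}\label{ito}
\mathrm dv(s,\bX_s)=-\mathrm d\xi^i_s-\varphi\dd s+\sum_j\nabla_jv\cdot\big(\sigma(s,X^j_s)\dd W^j_s+\sigma_0\dd B_s\big).
\end{equation}
\item[(ii)] Let $v$ be Borel and Lipschitz in $\bx$, with $v(T,\bx)=G(x^i,m_\bx)$. Let $\psi$ be bounded and Borel. Suppose that, for all $t\le s$ and all $\bx$,
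\[
\Big|v(t,\bx)-\E\Big[v(s,\bX_s)+\xi^i_s+\int_t^s\psi(r,\bX_r)\dd r\Big]\Big|\le\kappa(s-t)+C_N(s-t)^{3/2}.
\]
Then $v=S^i(\psi+R)$ for a Borel function $R$ with $|R|\le\kappa$.
\end{description}
\end{lemma}

\begin{proof}
(i) The transition kernel $\mathbf P_{t,s}$ of $\bX$ is the average of $P_{t,s}^{\otimes N}$ over $\beta$. It therefore satisfies \eqref{smooth} in each coordinate. The boundary cost contributes $w(t,x^i)$, and the two bounds follow. Lemmas \ref{lem:int} and \ref{lem:bdry}(i), with the martingale representation theorem, give the rest.

(ii) Put $\zeta=v-S^i\psi$, so that $\zeta(T)=0$. Let $R_\delta(r)=\delta^{-1}(\zeta(r)-\mathbf P_{r,r+\delta}\zeta(r+\delta))$ for $r\le T-\delta$, and $R_\delta(r)=0$ otherwise. The hypothesis says that $|R_\delta|\le\kappa+C_N\sqrt\delta$. It also implies that $a(r)=\mathbf P_{t,r}\zeta(r)(\bx)$ is continuous. Hence, for each $(t,\bx)$,
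\[
\E\int_t^TR_\delta(r,\bX_r)\dd r=\int_t^{T-\delta}\frac{a(r)-a(r+\delta)}\delta\dd r\longrightarrow\zeta(t,\bx)\qquad(\delta\to0).
\]
The occupation measure of $(r,\bX_r)$ is absolutely continuous. This follows from Krylov's estimate \cite[Section 2.2]{Kr} in $O^N$ and from Lemma \ref{lem:bdry}(i). We may thus take for $R$ a Borel version of any weak-$*$ limit point of $R_\delta$ in $L^\infty$.
\end{proof}

The next lemma is a replacement argument of Lindeberg type. Put $m^{(i)}_s=m_{\bX_s}+\frac1N(\nu^i_s-\delta_{X^i_s})$. Under $\bar\P$ and given $B$, this probability measure is independent of $X^i$. By Lemma \ref{lem:kernel}(iii) and the triangle inequality, every profile $\alpha$ satisfies
\begin{equation}\label{var}
\E^\alpha\big[\,|X^j_s-\bar x^j_s|^2+W_1(\delta_{X^j_s},\nu^j_s)^2\ \big|\ B\big]\le Cd\,(s-t).
\end{equation}

\begin{lemma}\label{lem:swap}
For $s\in[t,T]$,
\begin{gather}
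\big\|\bar\E[U(s,\cdot,m^{(i)}_s)\mid B]-U(s,\cdot,\mu_s)\big\|_{\BL}\le Cd\,(s-t)/N,\label{swap1}\\
\big|\bar\E\,U(s,X^i_s,m_{\bX_s})-\bar\E\,U(s,X^i_s,\mu_s)\big|\le Cd\,(s-t)/N.\label{swap2}
\end{gather}
\end{lemma}

\begin{proof}
Let $m_0$ be a positive measure of mass $1-1/N$ with a first moment. Let $Y$ be a square integrable variable in $E$ with law $\nu$. Then
\begin{equation}\label{oneswap}
\big\|\E\,U(s,\cdot,m_0+\tfrac1N\delta_Y)-U(s,\cdot,m_0+\tfrac1N\nu)\big\|_{\BL}\le CN^{-2}\,\E\,W_1(\delta_Y,\nu)^2 .
\end{equation}
If $Y$ takes finitely many values, this is \eqref{R2}. The general case follows by approximation in $L^2$, using \eqref{R1}.

Now replace $\delta_{X^j_s}$ by $\nu^j_s$ for one index $j\ne i$ at a time, conditioning on $B$ and on the other states. By \eqref{var} and \eqref{oneswap}, each replacement costs at most $Cd(s-t)/N^2$. This proves \eqref{swap1}.

For \eqref{swap2} it remains to replace the atom of player $i$. Condition on $B$ and on the other states, and put
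\[
\Psi(x,y)=U\big(s,x,m^{(i)}_s+\tfrac1N(\delta_y-\nu^i_s)\big)-U(s,x,m^{(i)}_s).
\]
By \eqref{oneswap}, $|\int\Psi(\bar x^i_s,y)\,\nu^i_s(\mathrm dy)|\le Cd(s-t)/N^2$. By \eqref{R1},
\[
|\Psi(y,y)-\Psi(\bar x^i_s,y)|\le CN^{-1}|y-\bar x^i_s|\,W_1(\delta_y,\nu^i_s).
\]
With \eqref{var}, we get $|\int\Psi(y,y)\,\nu^i_s(\mathrm dy)|\le Cd(s-t)/N$. Adding \eqref{swap1} proves \eqref{swap2}.
\end{proof}

\begin{lemma}\label{lem:cons}
The functions $u^i(t,\bx):=U(t,x^i,m_\bx)$ satisfy $u^i=S^i(\cN^i[u]+R^i)$, where $|R^i|\le Cd/N$. On $[0,T)\times O^N$,
\begin{equation}\label{grads}
|\nabla_iu^i-\nabla U(t,x^i,m_\bx)|\le C/N,\qquad|\nabla_ju^i|\le C/N\quad(j\ne i).
\end{equation}
\end{lemma}

\begin{proof}
Let $s=t+\delta$. Apply \eqref{verif} to $X^i$ under $\bar\P$, and then use \eqref{swap2}. By \eqref{var}, we have $\bar\E\,W_1(m_{\bX_r},\mu_r)\le C\sqrt{d\delta}$ for $r\le s$. We may therefore replace $\mu_r$ by $m_{\bX_r}$ inside $F$, and we obtain
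\begin{equation}\label{dpp}
\Big|u^i(t,\bx)-\bar\E\Big[u^i(s,\bX_s)+\xi^i_s+\int_t^sL(r,X^i_r,\bar\alpha^i_r)\dd r\Big]\Big|\le C\,\frac dN\,\delta+C_N\delta^{3/2}.
\end{equation}

We first show that $u^i$ has the decomposition \eqref{ito}. Write $u^i=y+\tilde u$, with $y=S^i0$. By \eqref{ito}, the expectations of $y(s,\bX_s)+\xi^i_s$ under $\bar\P$ and $\P$ differ by at most $C_N\delta$. The same is true for $\tilde u(s,\bX_s)$. Indeed, $\tilde u(s,\cdot)$ is Lipschitz, the two conditional laws given $B$ are product measures, and $W_1(\nu^j_s,P_{t,s}(x^j,\cdot))\le C\delta$ by \eqref{flux}. Thus \eqref{dpp} gives
\[
\big|u^i(t,\bx)-\E[u^i(s,\bX_s)+\xi^i_s]\big|\le C_N\delta .
\]
By Lemma \ref{lem:S}(ii), $u^i=S^i\varphi$ with $|\varphi|\le C_N$. In particular $u^i$ is differentiable on $O^N$, and \eqref{grads} follows from \eqref{R1}.

We now identify $\varphi$. Insert \eqref{ito} into \eqref{dpp}. With $\bar\theta^j=\theta(r,X^j_r,\bar p^j_r)$, this gives
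\[
\Big|\bar\E\int_t^s\Big(\varphi-L(\bar\alpha^i_r)-\sum_j\bar\theta^j\cdot\nabla_ju^i\Big)\dd r\Big|\le C\,\frac dN\,\delta+C_N\delta^{3/2}.
\]
By the definition of $\hat a$,
\[
L(\bar\alpha^i)+\sum_j\bar\theta^j\cdot\nabla_ju^i=-H(\bar p^i)+\bar\theta^i\cdot(\nabla_iu^i-\bar p^i)+\sum_{j\ne i}\bar\theta^j\cdot\nabla_ju^i .
\]
We have $|\bar p^j-\nabla_ju^j|\le C(N^{-1}+W_1(m_{\bX_r},\mu_r))$ and $\sum_{j\ne i}|\nabla_ju^i|\le C$. So the last display differs from $\cN^i[u]$ by at most $C(N^{-1}+W_1(m_{\bX_r},\mu_r))$. By Pinsker's inequality, the total variation distance between $\bar\P$ and $\P$ on $\mathcal F_s$ is at most $C_N\sqrt\delta$. Therefore
\[
\Big|\E\int_t^s\big(\varphi-\cN^i[u]\big)(r,\bX_r)\dd r\Big|\le C\,\frac dN\,\delta+C_N\delta^{3/2}.
\]
Apply Lemma \ref{lem:S}(ii) again, now with $\psi=\cN^i[u]$ and $\kappa=Cd/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
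\textbf{Step 1: Existence.}
The map $\nabla v\mapsto\cN[v]$ is locally Lipschitz and has linear growth. By Lemma \ref{lem:S}(i), the Nash system can be solved on a short interval by contraction in $\|\nabla v\|_\infty$. The singular Gronwall lemma bounds $\|\nabla v\|_\infty$ by $C_N$ wherever the solution exists. So there is a unique solution on $[0,T]$ with bounded gradient.

Suppose that each player $j\ne i$ uses $\hat a(s,X^j_s,\nabla_jv^j(s,\bX_s))$. By \eqref{ito}, the cost of player $i$ is $v^i(t,\bx)+\E^\alpha\int_t^T\cG(\alpha^i_s,\nabla_iv^i)\dd s$. These feedbacks therefore form a Nash equilibrium with costs $v^i$.

\medskip
\noindent\textbf{Step 2: Costs and drifts.}
Let $\alpha$ be any profile. For each $i$, consider the backward SDE with $Y^i_T=G(X^i_T,m_{\bX_T})$ and
\[
\mathrm dY^i=-\mathrm d\xi^i+\Big(H(s,X^i,Z^{ii})-\sum_{j\ne i}b^j\cdot Z^{ij}\Big)\dd s+\sum_jZ^{ij}\cdot\sigma(s,X^j)\dd W^j+Z^{i0}\cdot\mathrm dB .
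\]
As an equation for $Y^i+\xi^i$, it has a Lipschitz driver and data with moments of all orders. It has a unique solution with moments of all orders \cite{EPQ}, so the stochastic integrals below are true martingales.

If player $i$ switches to a strategy $\alpha'$, then by Girsanov's theorem the cost becomes $Y^i_t$ plus the expectation of $\int_t^T\cG(\alpha'_s,Z^{ii}_s)\dd s$ under the new measure. Hence $Y^i_t$ is the cost of a best response, and the possible gain of player $i$ is
\begin{equation}\label{gain}
J^i(\alpha)-Y^i_t=\E^\alpha\int_t^T\cG(\alpha^i_s,Z^{ii}_s)\dd s\ge\frac1{2M}\,\E^\alpha\int_t^T(e^i_s)^2\dd s,\qquad e^i:=|b^i-\theta(Z^{ii})| .
\end{equation}

Put $\Delta^i=Y^i-u^i(s,\bX_s)$ and $\zeta^i=Z^{ii}-\nabla_iu^i$. Then $\Delta^i_T=0$ and $\mathrm d\la\Delta^i\ra\ge M^{-2}|\zeta^i|^2\dd s$. By Lemma \ref{lem:cons} and \eqref{ito}, the drift of $\Delta^i$ under $\P^\alpha$ is
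\begin{equation}\label{Q}
Q^i=H(Z^{ii})-H(\nabla_iu^i)+b^i\cdot\zeta^i-\sum_{j\ne i}\big(b^j-\theta(\nabla_ju^j)\big)\cdot\nabla_ju^i+R^i .
\end{equation}
In view of \eqref{grads},
\[
|Q^i|\le C|\zeta^i|+\frac CN\sum_j\big(e^j+|\zeta^j|\big)+C\,\frac dN .
\]
Let $\omega\ge1$ and $a_i=\E^\alpha\int_t^Te^{\omega s}|\zeta^i_s|^2\dd s$. Apply It\^o's formula to $e^{\omega s}|\Delta^i_s|^2$ and use $2|\Delta^iQ^i|\le\omega|\Delta^i|^2+|Q^i|^2/\omega$. This gives
\begin{equation}\label{energy}
|\Delta^i_t|^2+M^{-2}a_i\le\frac1\omega\,\E^\alpha\int_t^Te^{\omega s}|Q^i_s|^2\dd s .
\end{equation}
If $\alpha$ is an $\eps$-Nash equilibrium, then by \eqref{gain} the right-hand side is at most
\[
\frac C\omega\max_ja_j+Ce^{\omega T}\Big(\eps+\frac{d^2}{N^2}\Big).
\]
Choose $\omega=\omega(M,T)$ large and take the maximum over $i$. We get $|\Delta^i_t|^2+a_i\le C(\eps+d^2/N^2)$. Since $0\le J^i(\alpha)-Y^i_t\le\eps$, this proves \eqref{val}. Since $|b^i-\theta(p^i)|\le e^i+M|\zeta^i|+C/N$, it also proves \eqref{drift}.

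For the profile in 4), we have $|b^j-\theta(\nabla_ju^j)|\le C/N$. Then \eqref{Q} gives $|Q^i|\le C|\zeta^i|+Cd/N$, and \eqref{energy} gives $a_i\le Cd^2/N^2$. By \eqref{gain} and \eqref{breg}, the gain of player $i$ is at most $\frac M2\E^\alpha\int_t^T|Z^{ii}-p^i|^2\dd s\le Cd^2/N^2$.

\medskip
\noindent\textbf{Step 3: Relative entropy.}
We use the entropy method of Jabin and Wang \cite{JW}. Let $[\phi]\le1$. By \eqref{rep} and Lemma \ref{lem:bdry}(i), under $\bar\P$ and given $B$, the variable $\phi(X^j_s)$ is the sum of a constant, a term bounded by $C$, and a martingale with bracket at most $C$. It is therefore sub-Gaussian:
\[
\int\exp\big(a(\phi-\la\phi,\nu^j_s\ra)\big)\dd\nu^j_s\le e^{Ca^2},\qquad a\in\R .
\]
Let $\Phi:E^N\to\R^k$ be $C/N$-Lipschitz in each variable, and let $\chi=\Phi(\bX_s)-\bar\E[\Phi(\bX_s)\mid B]$. Integrating out the players one at a time gives $\bar\E[e^{a\cdot\chi}\mid B]\le e^{C_1|a|^2/N}$ for $a\in\R^k$, with $C_1=C_1(M,T)$. Average this over a centred Gaussian $a$ with covariance $\frac N{4C_1}I$. We get $\bar\E\exp(N|\chi|^2/(8C_1))\le2^{k/2}$.

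Let $\mathcal H_s$ be the relative entropy of $\P^\alpha$ with respect to $\bar\P$ on $\mathcal F_s$. The entropy inequality yields
\begin{equation}\label{conc}
N\,\E^\alpha|\chi|^2\le C(\mathcal H_s+k).
\end{equation}
The same argument applies conditionally on $(B,X^i_s)$, with $k=d$, to
\[
\chi^i=\nabla U(s,X^i_s,m^{(i)}_s)-\bar\E\big[\nabla U(s,X^i_s,m^{(i)}_s)\ \big|\ B,X^i_s\big].
\]
By \eqref{R1} and \eqref{swap1}, $|p^i_s-\bar p^i_s|\le|\chi^i|+CN^{-1}W_1(\delta_{X^i_s},\nu^i_s)+Cd/N$. Combining this with \eqref{drift}, \eqref{var} and \eqref{conc},
\[
\mathcal H_s\le\frac{M^2}2\sum_i\E^\alpha\int_t^s|b^i_r-\theta(\bar p^i_r)|^2\dd r\le C\Big(N\eps+\frac{d^2}N+d\Big)+C\int_t^s\mathcal H_r\dd r .
\]
If $d\le N$, Gronwall's lemma gives $\mathcal H_T\le C(d+N\eps)$. If $d>N$, this follows from the trivial bound $\mathcal H_T\le CN$. The last claim in 3) is \eqref{conc} for $\Phi(\mathbf y)=\la\phi,m_{\mathbf y}\ra$.
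\end{proof}

\section{Approximation of the Reflected MFG by $N$-Player Games with Penalized Dynamics}\label{sec5}

The penalized drift has Lipschitz constant of order $n$. Estimates that depend on this constant force $N$ to grow quickly with $n$. The uniformity in Theorem \ref{thm2} removes that restriction. It also reduces the convergence of the master fields to a finite-dimensional question. We now indicate $n$ by a superscript, and we add the following hypothesis.

\begin{assC}
For each $t$, the functions $b(t,\cdot,\cdot)$ and $L(t,\cdot,\cdot)$ are continuous.
\end{assC}

Then $H$ is continuous in $(x,p)$, and so is $H_p$, by (A.3).

\begin{theorem}\label{thm3}
Let Assumptions (A) and (C) hold. Let $\lambda\in\cP_1(\bar D)$, and let $\mu^n$ be the MFG solution with initial law $\lambda$.
\begin{description}
\item[1)] As $n\to\infty$, $U^n\to U^\infty$ pointwise on $[0,T]\times\bar D\times\cP_1(\bar D)$, and $\E\,W_1(\mu^n_s,\mu^\infty_s)\to0$ for each $s$.
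\item[2)] Let $n_N\to\infty$ and $\eps_N\to0$, at any speeds. Let $\bx^N\in\bar D^N$ satisfy $x^{N,1}\to x$ and $W_1(m_{\bx^N},\lambda)\to0$. Let $\alpha^N$ be any $\eps_N$-Nash equilibrium from $(0,\bx^N)$ of the game with parameter $n_N$. Then, for every $s$ and every Lipschitz $\phi$,
\[
J^1(\alpha^N)\to U^\infty(0,x,\lambda),\qquad\E^{\alpha^N}\big|\la\phi,m_{\bX_s}-\mu^\infty_s\ra\big|\to0 .
\]
\end{description}
\end{theorem}

\begin{proof}
For driftless processes with the same noises and the same starting point in $\bar D$, we have $\E\sup_s|X^n_s-X^\infty_s|^2\to0$ by S{\l}omi\'nski \cite[Section 4]{Sl}. By Lemma \ref{lem:bdry}(ii), their boundary costs converge in $L^1$.

\medskip
\noindent\textbf{Step 1: Fixed $N$.}
The solutions $v^n$ of the Nash systems are locally bounded and Lipschitz in $\bx$, uniformly in $n$. Inside $D^N$ the dynamics do not depend on $n$. By Lemma \ref{lem:int}, $v^n$ and $\nabla v^n$ are locally equicontinuous on $[0,T)\times D^N$. Take any subsequence along which they converge locally uniformly. Since $\bX^\infty_r\in D^N$ for a.e.\ $r$, we can pass to the limit in the mild Nash system by dominated convergence. The limit solves that system for $n=\infty$. By uniqueness, $v^n\to v^\infty$ pointwise on $[0,T]\times\bar D^N$.

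\medskip
\noindent\textbf{Step 2: The master fields.}
Let $\bx\in\bar D^N$ with $x^1=x$. By \eqref{val} with $\eps=0$ and by \eqref{R1},
\[
|U^n-U^\infty|(t,x,m)\le|v^{n,1}-v^{\infty,1}|(t,\bx)+C\,\frac dN+C\,W_1(m_\bx,m).
\]
Let $n\to\infty$, and then let $N\to\infty$ with $m_\bx\to m$. This proves that $U^n\to U^\infty$.

By Lemmas \ref{lem:cons} and \ref{lem:int}, the gradients of the functions $u^{n,1}$ are also locally equicontinuous on $[0,T)\times D^N$. They therefore converge locally uniformly to $\nabla u^{\infty,1}$. Use \eqref{grads} and \eqref{R1}, and let $N\to\infty$ with $x^2,\dots,x^N\in D$. It follows that $\nabla U^n(t,\cdot,m)\to\nabla U^\infty(t,\cdot,m)$ locally uniformly in $D$, for $t<T$.

\medskip
\noindent\textbf{Step 3: The flows.}
Let the processes $X^n$ be driftless, with the same noises and the same $X_0\sim\lambda$. Let $\mathcal E^n$ be the Girsanov density that gives $X^n$ the drift
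\[
-H_p\big(r,X^n_r,\nabla U^n(r,X^n_r,\mu^\infty_r)\big).
\]
By Step 2, these bounded drifts converge in $\mathrm dr\otimes\P$ measure. Hence $\mathcal E^n\to\mathcal E^\infty$ in $L^2$, and the same holds given $X_0$. Put $\nu^n_s=\E[\mathcal E^n\delta_{X^n_s}\mid B]$, so that $\nu^\infty=\mu^\infty$. Then
\[
\E\,W_1(\nu^n_s,\mu^\infty_s)\le\E\big[\mathcal E^n|X^n_s-X^\infty_s|+|\mathcal E^n-\mathcal E^\infty|\,|X^\infty_s|\big].
\]
Given $X_0$, the expectation on the right is at most $C'(1+|X_0|)$ and tends to $0$. So the left-hand side tends to $0$ boundedly. By Lemma \ref{lem:fwd} and \eqref{R1},
\[
W_1(\mu^n_s,\nu^n_s)\le C\int_0^sW_1(\mu^n_r,\mu^\infty_r)\dd r .
\]
Gronwall's lemma completes the proof of 1).

For 2), the convergence of the costs follows from \eqref{val}, the bounds in point 1) of Theorem \ref{thm1}, and Step 2. Finally, let $[\phi]\le1$. Point 3) of Theorem \ref{thm2} and \eqref{flowstab} give
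\[
\E^{\alpha^N}\big|\la\phi,m_{\bX_s}-\mu^\infty_s\ra\big|\le C\sqrt{\frac dN+\eps_N}+C\,W_1(m_{\bx^N},\lambda)+\E\,W_1(\mu^{n_N}_s,\mu^\infty_s)\longrightarrow0 .\qedhere
\]
\end{proof}

\end{document}
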